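\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tU}{\widetilde U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\admmq}{\texttt{ADMM-Q}}
\newcommand{\admmd}{\texttt{ADMM-D}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
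\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Damped ADMM for Quantization:\\ A Loss Guarantee for Every Compact Constraint Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) is attractive for quantization because it needs nothing from the constraint set except a nearest-point map. In this generality, its existing analysis gives descent and stationarity, and does not say how much loss is given up by quantizing. We bound this loss for a damped and noisy variant, \admmd, which keeps the hard projection. Let $\cA\subset\R^d$ be any compact set, $f$ a smooth and possibly nonconvex loss, and $w$ any point in the convex hull of $\cA$. After polynomially many projections and stochastic gradients, \admmd{} returns $y\in\cA$ with $\E f(y)\le f(w)+\Gamma+\epsilon$. Here $\Gamma$ is an explicit integral that charges each Delaunay face of $\cA$ only for the \emph{smallest} curvature of $f$ along it. The iteration count does not depend on the cardinality, separation or regularity of $\cA$. For convex $f$, the term $f(w)$ can be replaced by the global minimum over $\cA$, and no method with polynomially many queries can lower the coefficient of $\Gamma$. For every set of binary vectors and every convex quadratic form, $\Gamma$ is within a factor $1+\ln d$ of the worst integrality gap. On a simple instance, projected gradient descent, undamped ADMM, and \admmd{} without its multiplier are all worse by a factor of order $d^2$.
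\end{abstract}

\section{Introduction}

Compressing a trained model means moving its weights into a highly nonconvex set while keeping the loss small. The set may be a grid, a vector codebook, a trellis code, or a family of masks. ADMM treats all of these alike. It alternates a smooth step on the loss with a projection onto the set, and a multiplier records the disagreement between the two \citep{boyd2011,leng2018,diamond2018}.

\citet{huang2021} analyzed this method, under the name \admmq, for an arbitrary finite set with an efficient projection. They proved that, when the penalty $\rho$ is large compared with the smoothness constant of the loss, its limit points are fixed points of projected gradient descent (PGD) with step $1/\rho$. They also asked whether ADMM is better than PGD, and found experimentally that it is. Stationarity cannot explain this, since PGD has the same guarantee. It also says little about the loss: for large $\rho$, every feasible point is stationary.

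\medskip
\noindent\textbf{Brief Problem Description.} Suppose that the constraint set is accessible only through projections, and the loss only through stochastic gradients.
\begin{itemize}
\item Can an ADMM-type method turn a full-precision model into a feasible one with a provably small increase in the loss, in polynomial time?
\item Which property of the set and the loss determines this increase, and can another method guarantee less?
\item Does the multiplier contribute anything?
\end{itemize}

We answer these questions for a variant that we call \admmd. Its multiplier is damped, its primal step is a noisy gradient step, and its penalty grows slowly from a small value. The multiplier then learns, from hard projections alone, the gradient of the least variance with which the current point can be randomly rounded into the set. Raising the penalty costs loss at a rate proportional to this variance. We bound the variance that can survive at each penalty level, and integrate. The result, Theorem~\ref{thm:main}, holds for every compact set. Section~\ref{sec:eval} evaluates the bound, and Section~\ref{sec:opt} gives lower bounds and the comparison with PGD.

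Our results are theoretical. The iteration bound is a polynomial of high degree and is not a tuning recommendation. The theorem does not cover unmodified \admmq, for which its conclusion is false (Proposition~\ref{prop:pgd}).

\subsection{State of the art}

\textbf{ADMM algorithm.} Nonconvex ADMM is known to reach various kinds of stationary points \citep{li2015,hong2016,huang2021}. For layerwise quantization, \citet{lucas2026} prove that the iterates converge when $\sum_r1/\rho_r<\infty$. These convergence theorems do not compare the final loss with the full-precision loss. \citet{udell2016} do obtain a global bound with ADMM, for separable problems with few coupling constraints, by running it on the convex envelopes of the blocks. Their bound and those of \citet{bonnans2022} and \citet{dubois2024} are of Shapley--Folkman type and rely on a product structure. The discounted multiplier step that we use appears in \citet{hajinezhad2019}.

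\medskip
\noindent\textbf{Quantization with guarantees.} \citet{chee2023} bound the error of adaptive rounding to a scalar grid for a fixed quadratic loss. \citet{chee2025} use discrepancy theory to control a linearized loss while rounding all but a few weights. \citet{ma2025} bound the number of unquantized weights at critical points of a regularized loss. The closest argument to ours is the walk of \citet{pesenti2023} on the cube. It moves the fractional coordinates along a direction of small curvature of a discrepancy potential, and sums the cost by parts. On the cube, our integral performs the same accounting. Their method computes with the Hessian and the current face of the cube. Ours sees neither a Hessian nor a face, and applies to arbitrary compact sets and smooth losses.

\medskip
\noindent\textbf{Envelopes, continuation and noise.} The variance function $R$ below is classical \citep{cassels1975}. Up to a factor, it is the proximal hull, or quadratic envelope, of the indicator of the set \citep[Example~1.44]{rockafellar1998}. \citet{carlsson2019} used its directions of negative curvature to show that a large multiple of it does not move the minimizers of a least-squares problem. Increasing a concave penalty gradually is the idea of graduated nonconvexity \citep{blake1987,zaslavskiy2009}. Our analysis also adapts the free-energy view of noisy gradient methods \citep{jordan1998,bala2022} and the localization technique for Schr\"odinger operators \citep{simon1983}. We know of no earlier polynomial-time guarantee of the form of Theorem~\ref{thm:main} for a set given only by its projection.

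\section{Problem Formulation}\label{sec:form}

We study
\begin{equation}\label{eq:problem}
\min_x\ f(x)\quad\text{s.t.}\quad x\in\cA,
\end{equation}
where $\cA\subset\R^d$ is nonempty and compact. It may be finite and exponentially large. Its convex hull is denoted by $\cK$. We are given a point $w\in\cK$, such as a trained full-precision model.

\begin{assumption}\label{as:proj}
We can evaluate a map $\cP_\cA$ with $\cP_\cA(z)\in\arg\min_{a\in\cA}\|z-a\|$. Ties are broken by any measurable rule, for instance lexicographically.
\end{assumption}

The next two definitions are needed only to state and prove the guarantee. The algorithm does not use them.

\begin{definition}\label{def:R}
The \emph{rounding variance} of $p\in\cK$ is
\[
R(p)=\min\big\{\E\|Y-p\|^2:\ Y\text{ is a random point of }\cA,\ \E Y=p\big\}.
\]
Put $G(p)=\frac12(R(p)+\|p\|^2)$ on $\cK$ and $G=+\infty$ elsewhere. A vector $v$ is a \emph{free direction} at $p$ if $G$ is finite and affine on $[p-sv,p+sv]$ for some $s>0$. The set of free directions is $\cV(p)$.
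\end{definition}

\begin{lemma}\label{lem:basic}
The function $G$ is closed and convex, $R=0$ on $\cA$, and $0\le R\le\max_{a\in\cA}\|a\|^2$. The set $\cV(p)$ is a linear subspace, and it is nonzero for every $p\in\cK\setminus\cA$.
\end{lemma}

\begin{definition}\label{def:gamma}
For $\beta\in\R$, with $\sup\emptyset=0$, let
\[
\omega(\beta)=\sup\big\{R(p):\ p\in\cK,\ \ v^\top\nabla^2f(p)\,v\ge\beta\|v\|^2\ \text{ for all }v\in\cV(p)\big\}.
\]
The \emph{quantization cost} of $f$ on $\cA$ is $\Gamma=\Gamma(0)$, where
\[
\Gamma(\rho)=\frac12\int_\rho^\infty\omega(\beta)\,d\beta .
\]
\end{definition}

The function $\omega$ is nonincreasing. By Lemma~\ref{lem:basic}, it vanishes above the Lipschitz constant $L_f$ of $\nabla f$. Thus $\Gamma\le\frac12L_f\sup R$, which is the usual bound for unbiased random rounding. It can be much smaller, because a single free direction of low curvature removes a point from the supremum.

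\begin{example}
If $\cA$ is finite, the graph of $G$ is the lower convex hull of the points $(a,\frac12\|a\|^2)$. Its faces project to the Delaunay faces of $\cA$. The space $\cV(p)$ is parallel to the face that contains $p$ in its relative interior.
\end{example}

\begin{example}\label{ex:binary}
If $\cA\subseteq\{0,1\}^d$, projection is linear optimization over $\cA$. Here $R(p)=\sum_ip_i(1-p_i)$ and $G$ is affine on $\cK$, so the faces are those of the polytope $\cK$. Take the full cube and $\nabla^2f=\one\one^\top/d$. Only vertices and edges then count for $\beta>0$, and edges have curvature $1/d$. Hence $\Gamma=1/(8d)$, while $\frac12L_f\sup R=d/8$.
\end{example}

\section{Damped ADMM for Quantization (\admmd)}

\subsection{Review of \admmq}

Splitting the variable in \eqref{eq:problem} as $x=y$ with $y\in\cA$ gives the augmented Lagrangian
\[
\cL_\rho(x,y,\lambda)=f(x)+\ip{\lambda}{x-y}+\frac\rho2\|x-y\|^2 .
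\]
One iteration of \admmq{} \citep{huang2021} is
\[
y^{r+1}=\cP_\cA(x^r+\lambda^r/\rho),\qquad
x^{r+1}=\arg\min_x\cL_\rho(x,y^{r+1},\lambda^r),\qquad
\lambda^{r+1}=\lambda^r+\rho(x^{r+1}-y^{r+1}).
\]

\subsection{Description of \admmd}

Algorithm~\ref{alg} keeps the order of these updates and the hard projection. It replaces the minimization in $x$ by one noisy gradient step. It damps the multiplier step by $\eta$, discounts the old multiplier slightly, and increases the penalty.

\begin{algorithm}[ht]
\caption{\admmd}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\alpha,\eta,\nu,T>0$; an even $N$; penalties $\rho_r$; $x^0=w\in\cK$, $\lambda^0=0$
\For{$r=0,1,\dots,N-1$}
\State \textbf{Update $y$}: $y^{r+1}=\cP_\cA(x^r+\lambda^r/\rho_r)$
\State \textbf{Draw} a stochastic gradient $g^r$ at $x^r$, and then an independent $\xi^r\sim\mathcal N(0,I)$
\State \textbf{Update $x$}: $x^{r+1}=x^r-\alpha\big(g^r+\lambda^r+\rho_r(x^r-y^{r+1})\big)+\sqrt{2\alpha T}\,\xi^r$
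\State \textbf{Update $\lambda$}: $\lambda^{r+1}=(1-\eta\nu)\lambda^r+\eta\rho_r(x^{r+1}-y^{r+1})$
\EndFor
\State \textbf{Output}: $\hat y=y^{r+1}$, with $r$ uniform on $\{N/2,\dots,N-1\}$
\end{algorithmic}
\end{algorithm}

The following informal argument explains the design. By minimax duality,
\[
\sup_\lambda\ \min_{y\in\cA}\ \cL_\rho(x,y,\lambda)=f(x)+\frac\rho2R(x)\qquad(x\in\cK).
\]
If $\lambda$ moves faster than $x$, then $x$ should descend this function. Along a free direction, $R/2$ has curvature $-1$. A local minimizer therefore has $\nabla^2f\succeq\rho I$ on its free directions, and so $R\le\omega(\rho)$. Raising the penalty by $d\rho$ costs at most $\frac12\omega(\rho)\,d\rho$, and the total is $\Gamma$.

The difficulty is to make this work in polynomial time. There may be exponentially many faces, they may be arbitrarily thin, and those meeting a small ball need not share a free direction.

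\subsection{Analysis of \admmd}\label{sec:analysis}

\begin{assumption}\label{as:smooth}
There is $B\ge1$ such that $\|a\|\le B$ on $\cA$, the quantities $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $B$ on $\R^d$, and $\nabla^2f$ is $B$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:grad}
Given the past, $g^r$ has mean $\nabla f(x^r)$ and second moment at most $B^2$.
\end{assumption}

Global boundedness is only a normalization. Multiplying $f$ by a smooth radial cutoff equal to one on a ball containing $\cA$ changes neither \eqref{eq:problem} nor $\Gamma$. Quadratic losses are understood in this way.

Fix $\epsilon\in(0,1]$ and an initial penalty $\rho_0\in(0,B]$. For an even integer $n$, set
\begin{equation}\label{eq:par}
\begin{gathered}
\gamma=\frac{\epsilon}{15B^2},\qquad \nu=\frac{\gamma\rho_0^2}{2B^3},\qquad \rho_r=\rho_0+\frac{4Br}{N},\\
T=1/n,\qquad \eta=T^6,\qquad \alpha=T^{24},\qquad N=T^{-26}.
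\end{gathered}
\end{equation}
Throughout, $C$ denotes a quantity bounded by a universal polynomial in $(d,B,1/\rho_0,1/\epsilon)$. It does not depend on $n$ or $r$, and it may change from line to line. We assume that $n$ exceeds a sufficiently large such quantity. We write $\rms Z=(\E\|Z\|^2)^{1/2}$, and $\avg_r$ for the average over $1\le r<N$.

The discount $\nu$ has the effect of smoothing $R$. Define
\begin{equation}\label{eq:S}
S(x)=\min_{p\in\cK}\Big\{\frac12R(p)+\frac{1+\nu}{2\nu}\|x-p\|^2\Big\},\qquad U_r=f+\rho_rS .
\end{equation}
The minimizer $p(x)$ is unique and $\nabla S$ is $C$-Lipschitz (Appendix~\ref{app:updates}). We now state four lemmas, which are proved in Appendices~\ref{app:updates} and~\ref{app:main}. The first says that \admmd{} is close to a noisy gradient method on $U_r$.

\begin{lemma}\label{lem:track}
All iterates satisfy $\rms{x^r}\le C$, $\rms{\lambda^r}\le C$ and $\rms{x^{r+1}-x^r}\le C\sqrt\alpha$. Moreover,
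\begin{equation}\label{eq:track}
\avg_r\E\big\|(1+\nu)\lambda^r-\rho_r\nabla S(x^r)\big\|^2\le CT^6 .
\end{equation}
There are random vectors $X^r$ and $b^r$, with $\rms{X^r-x^r}\le C\sqrt\alpha$ and $\rms{b^r}\le C$, such that $\xi^r$ is independent of $(X^r,b^r)$ and
\[
X^{r+1}=X^r-\alpha b^r+\sqrt{2\alpha T}\,\xi^r,\qquad \avg_r\rms{b^r-\nabla U_r(X^{r+1})}\le CT^3 .
\]
\end{lemma}

At small penalties the augmented Lagrangian need not decrease, so we use a free energy in its place. A tilde denotes Gaussian smoothing at scale $T^3$, so that $\tU_r(x)=\E\,U_r(x+T^3\xi)$ with $\xi\sim\mathcal N(0,I)$. Let $\Ent$ denote differential entropy. For a random vector $X$ and a vector field $W$, put
\[
\cF_r(X)=\E\,\tU_r(X)-T\Ent(X),\qquad
\cJ_rW=\|W\|^2-2\ip{W}{\nabla U_r}+2T\dv W .
\]

\begin{lemma}\label{lem:energy}
Let $1\le r<N$, and let $W:\R^d\to\R^d$ be Lipschitz with $\|W(x)\|\le C(1+\|x\|)$. Then
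\[
\cF_r(X^{r+1})-\cF_r(X^r)\le\alpha\,\E\,(\cJ_rW)(X^{r+1})+\alpha\delta_r,
\]
where $\delta_r=C\big(T^3+\rms{b^r-\nabla U_r(X^{r+1})}\big)$. The Lipschitz constant of $W$ does not enter the bound.
\end{lemma}

The third lemma removes all dependence on the geometry of $\cA$. By definition, a point with $R(p)>\omega(\beta)$ has a free direction of low curvature, but the free segment may be arbitrarily short. With a little slack, there is always a long one.

\begin{lemma}\label{lem:long}
Let $|\beta|\le5B$. Suppose that $\partial G(p)\neq\emptyset$ and $R(p)>\omega(\beta)+\gamma$. Then there is a unit vector $v$ with $v^\top\nabla^2f(p)\,v\le\beta+2\gamma$ such that $G$ is affine on $[p-\ell_0v,\,p+\ell_0v]$, where $\ell_0=\gamma^4/(14dB^5)$.
\end{lemma}

The last lemma turns such segments into a decrease of the free energy on the set where the variance is too large,
\[
\cB_r=\big\{x:\ \|x-p(x)\|\le\gamma/B,\quad R(p(x))>\omega(\rho_r-4\gamma)+\gamma\big\}.
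\]

\begin{lemma}\label{lem:field}
For every $r$ there is a Lipschitz field $W_r$ with $\|W_r\|\le C$ such that, almost everywhere,
\[
\cJ_rW_r\le-2\gamma T\,\one_{\cB_r}+CT^{4/3}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
There is a universal polynomial $n_0$ with the following property. Let Assumptions~\ref{as:proj}, \ref{as:smooth} and~\ref{as:grad} hold. Run \admmd{} from any $w\in\cK$ with the parameters \eqref{eq:par} and an even $n\ge n_0(d,B,1/\rho_0,1/\epsilon)$. Then the output $\hat y\in\cA$ satisfies
\begin{equation}\label{eq:main1}
\E f(\hat y)\le f(w)+\frac{\rho_0}2R(w)+\Gamma(\rho_0)+\epsilon .
\end{equation}
If $f$ is $\mu$-strongly convex on $\cK$ for some $\mu\ge0$, then also
\begin{equation}\label{eq:main2}
\E f(\hat y)\le\min_{a\in\cA}f(a)+2B^2(\rho_0-\mu)_++\Gamma(\rho_0)+\epsilon .
\end{equation}
In particular, for $\rho_0=\epsilon/(2B^2)$, a number of iterations polynomial in $(d,B,1/\epsilon)$ gives
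\[
\E f(\hat y)\le f(w)+\Gamma+2\epsilon,\qquad\text{and, for convex $f$,}\qquad \E f(\hat y)\le\min_\cA f+\Gamma+2\epsilon .
\]
\end{theorem}

\begin{remark}
The integral $\Gamma$ is supported on penalties up to $L_f$. The theorem of \citet{huang2021} requires $\rho>\sqrt2L_f$, so the two analyses concern different phases of an increasing schedule. Our bounds also hold for the best of the iterates $y^r$.
\end{remark}

\begin{remark}
Saddle-escape results such as those of \citet{jin2017} do not apply to $U_r$. They need a Lipschitz Hessian, and the Hessian of $S$ jumps when $p(x)$ changes face. The proof of Lemma~\ref{lem:field} uses regularity along one long free segment only, and convexity of $G$ supplies it.
\end{remark}

\section{Evaluating the Quantization Cost}\label{sec:eval}

The cost is small when the large curvature of $f$ is confined to few directions. These directions may change from point to point. We call $t_0\ge t_1\ge\dots\ge0$ \emph{tail curvatures} of $f$ if, for every $p\in\cK$ and $m\ge0$, there are symmetric matrices $P$ and $E$ with
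\[
\nabla^2f(p)\preceq P+E,\qquad \operatorname{rank}P\le m,\qquad E\succeq0,\qquad \max_i\|E_{ii}\|\le t_m .
\]
The $E_{ii}$ are the diagonal entries of $E$, or its diagonal blocks in part (a) below. Put $\tau=t_0+2\sum_{m\ge1}t_m$.

\begin{proposition}\label{prop:eval}
\begin{itemize}
\item[(a)] If $\cA$ is a product of compact codebooks, each with rounding variance at most $\varrho^2$, then $\Gamma\le\varrho^2\tau$. For scalar grids with gaps at most $\Delta$, one can take $\varrho=\Delta/2$.
\item[(b)] If $\cA\subseteq\{0,1\}^d$ is the set of bases of a matroid, then $\Gamma\le\frac32\tau$.
\item[(c)] Let $\cA$ be the orthogonal projectors of a given rank, in the space of symmetric matrices with the Frobenius norm. Suppose that the $j$-th largest eigenvalue of $\nabla^2f$ is at most $h_j$ on $\cK$, where $h_1\ge h_2\ge\dots\ge0$. Then
\[
\Gamma\le\frac18\Big(h_2+\sum_{k\ge2}h_{k(k+1)/2-1}\Big)=\frac18\,(2h_2+h_5+h_9+h_{14}+\cdots).
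\]
\end{itemize}
\end{proposition}

\begin{remark}
Suppose that each $\nabla^2f(p)$ is dominated by a positive semidefinite matrix with eigenvalues $h_1\ge\dots\ge h_d$, whose orthonormal eigenvectors have entries at most $\chi/\sqrt d$ in absolute value. Then $t_m=(\chi^2/d)\sum_{j>m}h_j$ is admissible, and on a scalar grid
\[
\Gamma\le\frac{\Delta^2\chi^2}{4d}\sum_{i,j}\min\{h_i,h_j\}\le\frac{\Delta^2\chi^2}{4d}\Big(\sum_j\sqrt{h_j}\Big)^2 .
\]
Up to a constant, the last expression is the bound of \citet{chee2023} for a fixed quadratic on the unbounded grid. Here it holds for nonconvex losses and for every finite grid, including one bit per weight.
\end{remark}

\section{Optimality and Comparison with PGD}\label{sec:opt}

First, $\Gamma$ is nearly the right quantity for each binary constraint set and each convex quadratic form separately.

\begin{theorem}\label{thm:gap}
Let $\cA\subseteq\{0,1\}^d$, $Q\succeq0$ and $f_c(x)=\frac12x^\top Qx+c^\top x$. The cost $\Gamma$ does not depend on $c$. The worst integrality gap $\Lambda=\sup_c\,(\min_\cA f_c-\min_\cK f_c)$ satisfies
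\[
\Lambda\le\Gamma\le(1+\ln d)\,\Lambda .
\]
\end{theorem}

Thus, in the worst case over $c$, even exhaustive search cannot improve on the guarantee $f(w)+\Gamma$ by more than a factor $1+\ln d$ in the gap. Second, the coefficient of $\Gamma$ in the comparison with the discrete optimum is exact.

\begin{proposition}\label{prop:query}
Fix $c_0<1$. No randomized algorithm that queries $f$ and its derivatives at $\mathrm{poly}(d,B)$ points can guarantee $\E f(\hat y)\le\min_\cA f+c_0\Gamma+1$ for $\cA=\{-1,1\}^d$ and all $f$ that satisfy Assumption~\ref{as:smooth} and are convex on $\cK$.
\end{proposition}

Finally, we return to the comparison with PGD. Part (c) below keeps the noise and the penalty schedule, so it isolates the contribution of the multiplier.

\begin{proposition}\label{prop:pgd}
Let $\cA=\{0,1\}^d$, $f(x)=(\one^\top x-d/3)^2/(2d)$ and $w=\one/3$. Use exact gradients and lexicographic tie-breaking.
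\begin{itemize}
\item[(a)] With $\rho_0=\epsilon/(2B^2)$ and $n\ge n_0$, \admmd{} achieves $\E f(\hat y)\le1/(8d)+2\epsilon$.
\item[(b)] Start PGD, or \admmq{} with $\lambda^0=0$, from $w$ or $\cP_\cA(w)$. For every sequence of step sizes or positive penalties, every projected iterate has loss at least $d/18$.
\item[(c)] Run \admmd{} as in (a), but with $\lambda^r$ fixed at zero. With probability at least $1-2dn^{26}e^{-\rho_0n/144}$, every $y^r$ has loss $d/18$.
\end{itemize}
\end{proposition}

\begin{thebibliography}{99}\small

\bibitem[Balasubramanian et~al.(2022)]{bala2022}
K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and M.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.

\bibitem[Blake and Zisserman(1987)]{blake1987}
A.~Blake and A.~Zisserman. \emph{Visual Reconstruction}. MIT Press, 1987.

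\bibitem[Bonnans et~al.(2022)]{bonnans2022}
J.~F. Bonnans, K.~Liu, N.~Oudjane, L.~Pfeiffer, and C.~Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366, 2022.

\bibitem[Boyd et~al.(2011)]{boyd2011}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 2011.

\bibitem[Carlsson(2019)]{carlsson2019}
M.~Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. \emph{J. Optim. Theory Appl.}, 2019. arXiv:1811.03439.

\bibitem[Cassels(1975)]{cassels1975}
J.~W.~S. Cassels. Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem. \emph{Math. Proc. Cambridge Philos. Soc.}, 1975.

\bibitem[Chee et~al.(2023)]{chee2023}
J.~Chee, Y.~Cai, V.~Kuleshov, and C.~De~Sa. QuIP: 2-bit quantization of large language models with guarantees. \emph{NeurIPS}, 2023.

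\bibitem[Chee et~al.(2025)]{chee2025}
J.~Chee, A.~Backurs, R.~Heck, L.~Zhang, J.~Kulkarni, T.~Rothvoss, and S.~Gopi. DiscQuant: a quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417, 2025.

\bibitem[Diamond et~al.(2018)]{diamond2018}
S.~Diamond, R.~Takapoui, and S.~Boyd. A general system for heuristic minimization of convex functions over non-convex sets. \emph{Optim. Methods Softw.}, 2018.

\bibitem[Dubois-Taine and d'Aspremont(2024)]{dubois2024}
B.~Dubois-Taine and A.~d'Aspremont. Frank--Wolfe meets Shapley--Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. arXiv:2406.18282, 2024.

\bibitem[Hajinezhad and Hong(2019)]{hajinezhad2019}
D.~Hajinezhad and M.~Hong. Perturbed proximal primal--dual algorithm for nonconvex nonsmooth optimization. \emph{Math. Program.}, 2019.

\bibitem[Hong et~al.(2016)]{hong2016}
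M.~Hong, Z.-Q. Luo, and M.~Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. \emph{SIAM J. Optim.}, 2016.

\bibitem[Huang et~al.(2021)]{huang2021}
T.~Huang, P.~Singhania, M.~Sanjabi, P.~Mitra, and M.~Razaviyayn. Alternating direction method of multipliers for quantization. \emph{AISTATS}, 2021. arXiv:2009.03482.

\bibitem[Jin et~al.(2017)]{jin2017}
C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.

\bibitem[Jordan et~al.(1998)]{jordan1998}
R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 1998.

\bibitem[Lau et~al.(2011)]{lau2011}
L.~C. Lau, R.~Ravi, and M.~Singh. \emph{Iterative Methods in Combinatorial Optimization}. Cambridge University Press, 2011.

\bibitem[Leng et~al.(2018)]{leng2018}
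C.~Leng, Z.~Dou, H.~Li, S.~Zhu, and R.~Jin. Extremely low bit neural network: squeeze the last bit out with ADMM. \emph{AAAI}, 2018.

\bibitem[Li and Pong(2015)]{li2015}
G.~Li and T.~K. Pong. Global convergence of splitting methods for nonconvex composite optimization. \emph{SIAM J. Optim.}, 2015.

\bibitem[Lucas et~al.(2026)]{lucas2026}
R.~Lucas, M.~Makni, X.~Meng, A.~Deng, and R.~Mazumder. ADMM-Q: an improved Hessian-based weight quantizer for post-training quantization of large language models. arXiv:2605.11222, 2026.

\bibitem[Ma and Xiao(2025)]{ma2025}
J.~Ma and L.~Xiao. Quantization through piecewise-affine regularization: optimization and statistical guarantees. arXiv:2508.11112, 2025.

\bibitem[Pesenti and Vladu(2023)]{pesenti2023}
L.~Pesenti and A.~Vladu. Discrepancy minimization via regularization. \emph{SODA}, 2023. arXiv:2211.05509.

\bibitem[Rockafellar and Wets(1998)]{rockafellar1998}
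R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem[Simon(1983)]{simon1983}
B.~Simon. Semiclassical analysis of low lying eigenvalues, I. \emph{Ann. Inst. H. Poincar\'e A}, 1983.

\bibitem[Udell and Boyd(2016)]{udell2016}
M.~Udell and S.~Boyd. Bounding duality gap for separable problems with linear constraints. \emph{Comput. Optim. Appl.}, 2016. arXiv:1410.4158.

\bibitem[Zaslavskiy et~al.(2009)]{zaslavskiy2009}
M.~Zaslavskiy, F.~Bach, and J.-P. Vert. A path following algorithm for the graph matching problem. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2009.

\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{On the update rules of \admmd}\label{app:updates}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $G(p)=\min\{\frac12\E\|Y\|^2:\E Y=p\}$. This is the lower boundary of the compact convex set $\operatorname{conv}\{(a,\frac12\|a\|^2):a\in\cA\}$. Hence $G$ is closed and convex, and a finitely supported $Y$ attains the minimum. The claims about $R$ are immediate.

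By convexity, $v\in\cV(p)$ if and only if $G(p+sv)+G(p-sv)\le2G(p)$ for all small $s>0$. This condition is preserved by scaling $v$ and by averaging two directions. So $\cV(p)$ is a subspace.

If $p\notin\cA$, take an atom $a$ of an optimal $Y$, so that $a\neq p$. For small $|s|$, the combination $(1-s)\,\mathrm{law}(Y)+s\delta_a$ is a probability measure. Its mean is $p+s(a-p)$ and its second moment is affine in $s$. Hence $a-p\in\cV(p)$.
\end{proof}

\paragraph{The smoothed variance.} Let $G_\nu(z)=\min_p\{G(p)+\|z-p\|^2/(2\nu)\}$ be the Moreau envelope of $G$. Expanding the squares in \eqref{eq:S} gives
\begin{equation}\label{eq:Psi}
S(x)=\Psi(x)-\frac{1+\nu}2\|x\|^2,\qquad \Psi(x)=G_\nu((1+\nu)x),\qquad p(x)=\operatorname{prox}_{\nu G}((1+\nu)x).
\end{equation}
Since $\nu\le1$, the map $p(\cdot)$ is $2$-Lipschitz, and $\Psi$ is convex with a $(4/\nu)$-Lipschitz gradient. Put $u(x)=(x-p(x))/\nu$. The optimality condition of the proximal map gives
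\begin{equation}\label{eq:sub}
\nabla S(x)=(1+\nu)u(x),\qquad x+u(x)=p(x)+\nabla S(x)\in\partial G(p(x)).
\end{equation}
In particular, $0\le S(x)\le C(1+\|x\|^2)$ and $\|\nabla S(x)\|\le C(1+\|x\|)$.

\begin{lemma}\label{lem:dual}
For all $x,u\in\R^d$, the point $y=\cP_\cA(x+u)$ satisfies
\begin{align}
\ip{x-y-\nu u}{u-u(x)}&\le-\nu\|u-u(x)\|^2,\label{eq:mono}\\
\ip{u}{x-y}+\tfrac12\|x-y\|^2&\le S(x)+\tfrac\nu2\|u\|^2 .\label{eq:weak}
\end{align}
\end{lemma}

\begin{proof}
Write $p=p(x)$. The point $y$ minimizes $\frac12\|a\|^2-\ip{x+u}{a}$ over $\cA$. Taking expectations over random points of $\cA$ shows that $x+u\in\partial G(y)$. Monotonicity of $\partial G$ and \eqref{eq:sub} give $\ip{y-p}{u-u(x)}\ge0$. Since $x-y-\nu u=p-y-\nu(u-u(x))$, this proves \eqref{eq:mono}.

The point $y$ also minimizes the left side of \eqref{eq:weak} over $\cA$. Averaging over an optimal $Y$ for $R(p)$ bounds that side by $\ip{u}{x-p}+\frac12\|x-p\|^2+\frac12R(p)$. Now use $\ip{u}{x-p}\le\frac\nu2\|u\|^2+\frac1{2\nu}\|x-p\|^2$.
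\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Set $\rho_{-1}=\rho_0$. Note that $\rho_r\le5B$, $0\le\rho_r-\rho_{r-1}\le4B\alpha$ and $\sqrt\alpha=\eta^2$.

\emph{Moments.} Put $q^r=\lambda^r-\rho_{r-1}x^r/\nu$. The updates become
\begin{align*}
x^{r+1}&=\big(1-\alpha(\rho_r+\rho_{r-1}/\nu)\big)x^r-\alpha(g^r+q^r-\rho_ry^{r+1})+\sqrt{2\alpha T}\,\xi^r,\\
q^{r+1}&=(1-\eta\nu)\big(q^r-(\rho_rx^{r+1}-\rho_{r-1}x^r)/\nu\big)-\eta\rho_ry^{r+1}.
\end{align*}
Let $C_1=(5B^2+1)/\nu$, $C_2=B+C_1+5B^2$ and $C_3=B^2+C_2^2/\rho_0^2+2d/\rho_0$. We show by induction that $\rms{q^r}\le C_1$ and $\E\|x^r\|^2\le C_3$. Both hold at $r=0$.

For large $n$, the coefficient of $x^r$ lies in $[0,1-\alpha\rho_0]$. Independence of $\xi^r$ and convexity of the square give
\[
\E\|x^{r+1}\|^2\le\big((1-\alpha\rho_0)\sqrt{C_3}+\alpha C_2\big)^2+2\alpha d
\le(1-\alpha\rho_0)C_3+\alpha\rho_0\Big(\frac{C_2^2}{\rho_0^2}+\frac{2d}{\rho_0}\Big)\le C_3 .
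\]
The same update gives $\rms{x^{r+1}-x^r}\le C\sqrt\alpha$. Hence $\rms{\rho_rx^{r+1}-\rho_{r-1}x^r}\le C\eta^2\le\eta\nu$, and
\[
\rms{q^{r+1}}\le(1-\eta\nu)C_1+\eta+5B^2\eta=C_1 .
\]
This completes the induction, and $\rms{\lambda^r}\le C$ follows.

\emph{Tracking.} Put $u^r=\lambda^r/\rho_r$ and $s^r=x^r-y^{r+1}-\nu u^r$. By the multiplier update, the moment bounds and the Lipschitz continuity of $u(\cdot)$, the vector $u^{r+1}-u(x^{r+1})$ differs from $u^r-u(x^r)+\eta s^r$ by at most $C\sqrt\alpha$ in $L^2$. Both vectors have $L^2$ norm at most $C$. By \eqref{eq:mono}, the numbers $e_r=\E\|u^r-u(x^r)\|^2$ satisfy
\[
e_{r+1}\le(1-2\eta\nu)e_r+C\eta^2+C\sqrt\alpha\le(1-2\eta\nu)e_r+C\eta^2 .
\]
Summing gives $\avg_re_r\le C/(\eta N)+C\eta\le CT^6$. By \eqref{eq:sub}, this is \eqref{eq:track}.

\emph{Removing the fast oscillations.} Let $\zeta^r=g^r-\nabla f(x^r)$. Define $m^0=0$ and $m^{r+1}=(1-\sqrt\alpha)m^r+\sqrt\alpha\,\zeta^r$. The $\zeta^r$ are martingale differences, so $\E\|m^r\|^2\le B^2\sqrt\alpha=B^2T^{12}$ by induction. Set
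\begin{align*}
X^r&=(1-\alpha\rho_{r-1})x^r+(\alpha/\eta)\lambda^r+\sqrt\alpha\,m^r,\\
b^r&=\nabla f(x^r)+(1+\nu)\lambda^r+(\rho_r-\rho_{r-1})x^r+m^r .
\end{align*}
Both are determined before $\xi^r$ is drawn. The updates of $\lambda$ and $m$ give
\[
X^{r+1}-X^r=x^{r+1}-x^r+\alpha\big(\rho_{r-1}x^r-\nu\lambda^r-\rho_ry^{r+1}+\zeta^r-m^r\big).
\]
After we substitute the update of $x$, the terms in $y^{r+1}$ and $\zeta^r$ cancel. What remains is $-\alpha b^r+\sqrt{2\alpha T}\xi^r$. Since $\alpha/\eta\le\sqrt\alpha$, we have $\rms{X^r-x^r}\le C\sqrt\alpha$. The bound on $b^r-\nabla U_r(X^{r+1})$ follows from \eqref{eq:track}, the bound on $m^r$, the Lipschitz continuity of $\nabla U_r$, and the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs in Section~\ref{sec:analysis}}\label{app:main}

Since $\nabla U_r$ is $C$-Lipschitz,
\[
|\tU_r-U_r|\le CT^6,\qquad \|\nabla\tU_r-\nabla U_r\|\le CT^3,\qquad \|\nabla^2\tU_r\|\le C .
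\]
The same bounds hold for $S$. The formula $\nabla^2\tU_r(x)=T^{-3}\E[\nabla U_r(x+T^3\xi)\xi^\top]$ shows that $\nabla^2\tU_r$ is $CT^{-3}$-Lipschitz.

For $r\ge1$, the vector $X^r$ has an independent Gaussian summand and second moment at most $C$. Hence $\frac d2\ln(4\pi e\alpha T)\le\Ent(X^r)\le C$. With Lemma~\ref{lem:track}, this gives
\begin{equation}\label{eq:FU}
|\cF_r(X^r)-\E\,U_r(x^r)|\le CT^{1/3},\qquad |\cF_r(X^r)|\le C\qquad(1\le r\le N).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Drop the index $r$ and write $X^+=X-\alpha b+\sigma\xi$, where $\sigma^2=2\alpha T$.

\emph{Energy.} Expand $\tU$ to first order from $X$ to $X-\alpha b$, and then to second order in $\sigma\xi$. Moving the resulting Laplacian from $X-\alpha b$ to $X^+$ costs $CT^{-3}\sigma^3$, as does the Taylor remainder. Since $\alpha^2+T^{-3}\sigma^3\le C\alpha T^3$,
\begin{equation}\label{eq:en}
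\E\,\tU(X^+)-\E\,\tU(X)\le\alpha\,\E\big[-\ip{\nabla\tU(X)}{b}+T\tr\nabla^2\tU(X^+)\big]+C\alpha T^3 .
\end{equation}

\emph{Entropy.} Let $V=2W-\nabla\tU$ and
\[
Z=X^+-X+\alpha V(X^+)=\sigma\xi+\alpha\big(V(X^+)-b\big).
\]
By the symmetry of mutual information,
\[
\Ent(X^+)-\Ent(X)=\Ent(X^+\mid X)-\Ent(X\mid X^+).
\]
Conditioning does not increase entropy, so $\Ent(X^+\mid X)\ge\Ent(X^+\mid X,b)=\frac d2\ln(2\pi e\sigma^2)$. For the same reason, and by comparison with a Gaussian density,
\[
\Ent(X\mid X^+)=\Ent(Z\mid X^+)\le\Ent(Z)\le\frac d2\ln(2\pi\sigma^2)+\frac{\E\|Z\|^2}{2\sigma^2}.
\]
Gaussian integration by parts applies because $V$ is Lipschitz. It gives $\E\ip{\xi}{V(X^+)}=\sigma\,\E\dv V(X^+)$, so that
\[
\E\|Z\|^2=\sigma^2d+2\alpha\sigma^2\,\E\dv V(X^+)+\alpha^2\,\E\|V(X^+)-b\|^2 .
\]
Therefore
\begin{equation}\label{eq:ent}
-T\big(\Ent(X^+)-\Ent(X)\big)\le\alpha\,\E\big[T\dv V(X^+)+\tfrac14\|V(X^+)-b\|^2\big].
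\end{equation}

Add \eqref{eq:en} and \eqref{eq:ent}. The Laplacians cancel. The remaining expectation is
\[
\E\Big[2T\dv W(X^+)+\big\|W(X^+)-\tfrac12\big(\nabla\tU(X^+)+b\big)\big\|^2-\ip{\nabla\tU(X)}{b}\Big].
\]
All vectors here have $L^2$ norm at most $C$. Replacing $\nabla\tU(X)$, $\nabla\tU(X^+)$ and $b$ by $\nabla U(X^+)$ thus changes the expression by at most $\delta_r$. The result is $\E(\cJ W)(X^+)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Let $H=\nabla^2f(p)$, $s=\gamma/B$ and $z\in\partial G(p)$. The contact set
\[
F=\{q:\ G(q)=G(p)+\ip{z}{q-p}\}
\]
is compact and convex. Consider the finitely supported random vectors $h$ with $\E h=0$, $\|h\|\le s$ and $p+h\in F$. Among them, choose one that minimizes $\E\,h^\top(H-(\beta+\gamma)I)h$. A minimizer exists, because the convex hull of the graph of this quadratic over a compact set is compact. The minimum is at most $0$, since $h=0$ is allowed.

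Let $q=p+h$ be an atom with $\|h\|<s$, and let $v\in\cV(q)$. On a short segment $[q-tv,q+tv]$, the function $G(\cdot)-G(p)-\ip{z}{\cdot-p}$ is affine, nonnegative and zero at the midpoint. So the segment lies in $F$. For small $t$, we may therefore split the atom equally between $q\pm tv$. Minimality gives $v^\top Hv\ge(\beta+\gamma)\|v\|^2$. Since $\|\nabla^2f(q)-H\|\le Bs=\gamma$, Definition~\ref{def:gamma} yields $R(q)\le\omega(\beta)$.

The other atoms have $\|h\|=s$ and $R\le B^2$. Because $G$ is affine on $F$,
\[
R(p)-\E\|h\|^2=\E R(p+h)\le\omega(\beta)+B^2\,\E\|h\|^2/s^2 .
\]
Thus $\Sigma=\E hh^\top$ satisfies $\tr\Sigma\ge\gamma/(1+B^2/s^2)\ge\gamma^3/(2B^4)$. As the minimum is nonpositive,
\[
\tr\big[((\beta+2\gamma)I-H)\Sigma\big]\ge\gamma\tr\Sigma\ge\gamma^4/(2B^4).
\]
Hence some unit eigenvector $v$ of $\Sigma$, with eigenvalue $\kappa\ge0$, satisfies
\[
\kappa\,(\beta+2\gamma-v^\top Hv)\ge\gamma^4/(2dB^4).
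\]
The second factor is therefore positive. It is also at most $7B$, so $\kappa\ge\ell_0$.

Finally, reweight the law of $h$ by the densities $1\pm\ip{v}{h}/s$, which are nonnegative and have mean one. The new means are $\pm\Sigma v/s$. By convexity, $p\pm(\kappa/s)v\in F$, and $\kappa/s\ge\ell_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Drop the index $r$.

\emph{A local estimate.} Let $\bar x\in\cB$ and $p=p(\bar x)$. By \eqref{eq:sub}, Lemma~\ref{lem:long} applies at $p$ with $\beta=\rho-4\gamma$. Since $\|\bar x-p\|\le\gamma/B$, the resulting direction satisfies $v^\top\nabla^2f(\bar x)\,v\le\rho-\gamma$.

Put $z=(1+\nu)\bar x$. For $|t|\le\ell_0$,
\[
G_\nu(z+tv)\le G(p+tv)+\|z-p\|^2/(2\nu).
\]
The right side is affine in $t$, the left side is convex, and they agree at $t=0$. So they agree on the whole interval. Consequently the nonnegative convex function
\[
\psi(h)=\Psi(\bar x+h)-\Psi(\bar x)-\ip{\nabla\Psi(\bar x)}{h}
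\]
vanishes at $h=tv$ for $|t|\le\ell_0/2$. These points are minimizers, so $\nabla\psi$ vanishes there too. Smoothness gives $\psi(h\pm\frac{\ell_0}2v)\le2\|h\|^2/\nu$ for every $h$. Convexity then gives
\[
\pm\tfrac{\ell_0}2\,\partial_v\psi(h)\le\psi(h\pm\tfrac{\ell_0}2v)-\psi(h)\le2\|h\|^2/\nu .
\]
Thus $|\partial_v\Psi(\bar x+h)-\partial_v\Psi(\bar x)|\le C\|h\|^2$. Define the affine function
\[
l(x)=\partial_vU(\bar x)+v^\top\big(\nabla^2f(\bar x)-\rho(1+\nu)I\big)(x-\bar x).
\]
By \eqref{eq:Psi} and the Lipschitz continuity of $\nabla^2f$,
\begin{equation}\label{eq:local}
|\partial_vU(x)-l(x)|\le C\|x-\bar x\|^2,\qquad \partial_vl\le-\gamma .
\end{equation}

\emph{Patching.} Let $\ell=T^{1/3}$. For $j\in\mathbb Z^d$, put $\phi_j(x)=\prod_i\cos\big(\frac\pi2(x_i/\ell-j_i)\big)$ on the cube $\|x-\ell j\|_\infty\le\ell$, and $\phi_j=0$ elsewhere. Then
\[
\sum_j\phi_j^2=1,\qquad \sum_j\|\nabla\phi_j\|^2=\frac{\pi^2d}{4\ell^2}\quad\text{almost everywhere}.
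\]
Let $J$ be the set of indices whose cube meets $\cB$. It is finite, because $\cB$ lies in the ball of radius $B+1$. For $j\in J$, choose a point of $\cB$ in the cube, and let $v_j$ and $l_j$ be as above. On this cube, $|l_j|\le C$, and $e_j=\partial_{v_j}U-l_j$ satisfies $|e_j|\le C\ell^2$. Define
\[
W=\sum_{j\in J}\phi_j^2\,l_j\,v_j .
\]
This field is Lipschitz, and $\|W\|^2\le\sum_{j\in J}\phi_j^2l_j^2\le C$ by convexity. Using \eqref{eq:local} and completing the square,
\begin{align*}
\cJ W&\le\sum_{j\in J}\Big[\phi_j^2l_j^2-2\phi_j^2l_j(l_j+e_j)+4T\phi_jl_j\,\partial_{v_j}\phi_j-2\gamma T\phi_j^2\Big]\\
&\le\sum_{j\in J}\big(2T\partial_{v_j}\phi_j-\phi_je_j\big)^2-2\gamma T\sum_{j\in J}\phi_j^2
\ \le\ C\Big(\frac{T^2}{\ell^2}+\ell^4\Big)-2\gamma T\sum_{j\in J}\phi_j^2 .
\end{align*}
The last sum equals $1$ on $\cB$, and $T^2/\ell^2=\ell^4=T^{4/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
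\emph{Step 1: the gradient is small and $\cB_r$ is rarely visited.} For $1\le r<N$, put
\[
D_r=\alpha^{-1}\big(\cF_r(X^r)-\cF_r(X^{r+1})\big)+\delta_r .
\]
Apply Lemma~\ref{lem:energy}, with a common $\delta_r$, to the three fields $0$, $\nabla\tU_r$ and $W_r$. Since $\cJ_r\nabla\tU_r\le-\|\nabla U_r\|^2+CT$, we obtain
\begin{equation}\label{eq:three}
D_r\ge0,\qquad D_r\ge\E\|\nabla U_r(X^{r+1})\|^2-CT,\qquad D_r\ge2\gamma T\Pr(X^{r+1}\in\cB_r)-CT^{4/3}.
\end{equation}
Taking the change of penalty into account,
\begin{equation}\label{eq:tele}
\cF_{r+1}(X^{r+1})-\cF_r(X^r)=-\alpha D_r+\alpha\delta_r+\frac{4B}N\,\E\,\widetilde S(X^{r+1}).
\end{equation}
We have $\alpha N=T^{-2}$, so $\alpha\sum_r\delta_r\le CT$ by Lemma~\ref{lem:track}. Also $\E\,\widetilde S(X^{r+1})\le C$. Summing \eqref{eq:tele} and using \eqref{eq:FU} gives $\avg_rD_r\le CT^2$. By \eqref{eq:three},
\begin{equation}\label{eq:avg}
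\avg_r\E\|\nabla U_r(X^{r+1})\|^2\le CT,\qquad \avg_r\Pr(X^{r+1}\in\cB_r)\le CT^{1/3}.
\end{equation}
By Lemma~\ref{lem:track}, the first bound also holds with $x^r$ in place of $X^{r+1}$.

\emph{Step 2: the cost of raising the penalty.} For every $x$, we have $\|\nabla S(x)\|\le(B+\|\nabla U_r(x)\|)/\rho_0$. By \eqref{eq:sub} and the choice of $\nu$,
\begin{align}
\|x-p(x)\|&\le\frac{\gamma}{2B^2}\big(B+\|\nabla U_r(x)\|\big),\label{eq:near}\\
S(x)-\tfrac12R(p(x))=\frac{\nu\|\nabla S(x)\|^2}{2(1+\nu)}&\le\frac{\gamma}{2B}+\|\nabla U_r(x)\|^2 .\label{eq:excess}
\end{align}
If $\|\nabla U_r(x)\|\le B$, then $\|x-p(x)\|\le\gamma/B$. In that case either $x\in\cB_r$ or $R(p(x))\le\omega(\rho_r-4\gamma)+\gamma$. If $\|\nabla U_r(x)\|>B$, then $R(p(x))\le\|\nabla U_r(x)\|^2$. In all cases,
\[
S(x)\le\tfrac12\omega(\rho_r-4\gamma)+\gamma+B^2\one_{\cB_r}(x)+2\|\nabla U_r(x)\|^2 .
\]
Since $\omega$ is nonincreasing and at most $B^2$, \eqref{eq:avg} gives
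\[
\frac{4B}N\sum_{r=1}^{N-1}\E\,\widetilde S(X^{r+1})\le\frac12\int_{\rho_0-4\gamma}^\infty\omega(\beta)\,d\beta+4B\gamma+CT^{1/3}\le\Gamma(\rho_0)+6\gamma B^2+CT^{1/3}.
\]
Now sum \eqref{eq:tele} over any interval, using $D_r\ge0$, $\widetilde S\ge0$ and \eqref{eq:FU}. For $1\le k\le r\le N$,
\begin{equation}\label{eq:path}
\E\,U_r(x^r)\le\E\,U_k(x^k)+\Gamma(\rho_0)+6\gamma B^2+CT^{1/3}.
\end{equation}

\emph{Step 3: passing to the feasible iterate.} We adapt the lower bound on the augmented Lagrangian of \citet{huang2021}. Let $r\ge N/2$, so that $\rho_r\ge B+1$. Write $(x,y,\lambda)=(x^r,y^{r+1},\lambda^r)$. The descent lemma, Young's inequality and \eqref{eq:weak} give
\begin{align*}
f(y)&\le f(x)+\ip{\lambda}{x-y}+\frac{\rho_r}2\|x-y\|^2+\frac12\|\nabla f(x)+\lambda\|^2\\
&\le U_r(x)+\frac\nu2\|\lambda\|^2+\frac12\|\nabla f(x)+\lambda\|^2 .
\end{align*}
Put $z^r=\nabla f(x)+(1+\nu)\lambda$. Then $\|\lambda\|\le\|z^r\|+B$ and $\|\nabla f(x)+\lambda\|\le\|z^r\|+\nu B$. Since $2\nu\le\gamma$,
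\[
f(y^{r+1})\le U_r(x^r)+2\|z^r\|^2+\gamma B^2 .
\]
By \eqref{eq:track} and \eqref{eq:avg}, $\avg_r\E\|z^r\|^2\le CT$. Average over $N/2\le r<N$ and use \eqref{eq:path}. For every $1\le k\le N/2$,
\begin{equation}\label{eq:final}
\E f(\hat y)\le\E\,U_k(x^k)+\Gamma(\rho_0)+7\gamma B^2+CT^{1/3}.
\end{equation}
Take $k=1$. We have $\E\,U_1(x^1)\le U_0(w)+CT$ and $S(w)\le\frac12R(w)$. This proves \eqref{eq:main1} once $CT^{1/3}\le\epsilon/5$, which is a polynomial condition on $n$.

\emph{Step 4: convex losses.} By \eqref{eq:avg}, some $k$ with $1\le k\le\gamma N/(4B)$ has $\E\|\nabla U_k(x^k)\|^2\le CT$. For this $k$, $\rho_k\le\rho_0+\gamma\le2B$. Fix $a\in\cA$ and $x\in\R^d$, and let $p=p(x)$. The subgradient in \eqref{eq:sub} and strong convexity give
\[
\tfrac12R(p)\le\tfrac12\|a-p\|^2-\ip{\nabla S(x)}{a-p},\qquad
f(p)\le f(a)-\ip{\nabla f(p)}{a-p}-\tfrac\mu2\|a-p\|^2 .
\]
We have $\|a-p\|\le2B$, and both $f$ and $\nabla f$ are $B$-Lipschitz. Hence
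\[
f(x)+\tfrac{\rho_k}2R(p)\le f(a)+2B^2(\rho_k-\mu)_++2B\|\nabla U_k(x)\|+3B^2\|x-p\| .
\]
Put $x=x^k$, use \eqref{eq:near} and \eqref{eq:excess}, and take expectations:
\[
\E\,U_k(x^k)\le f(a)+2B^2(\rho_0-\mu)_++5\gamma B^2+CT^{1/2}.
\]
Since $12\gamma B^2=4\epsilon/5$, substituting in \eqref{eq:final} proves \eqref{eq:main2}. The last statement of the theorem follows from $R\le B^2$ and $\Gamma(\rho_0)\le\Gamma$.
\end{proof}

\section{Proofs in Sections~\ref{sec:eval} and~\ref{sec:opt}}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
We use two observations. First, let $\kappa_1\ge\kappa_2\ge\dots\ge0$. Suppose that for each $p\in\cK\setminus\cA$ there is $k\ge1$ such that $R(p)\le k\varrho^2$ and some unit $v\in\cV(p)$ has $v^\top\nabla^2f(p)v\le\kappa_k$. Then $\omega(\beta)\le\varrho^2\,\#\{k:\kappa_k\ge\beta\}$, and so
\begin{equation}\label{eq:count}
\Gamma\le\frac{\varrho^2}2\sum_{k\ge1}\kappa_k .
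\end{equation}
Second, let $e_1,\dots,e_k$ be orthonormal with $e_i^\top Ee_i\le t_m$. Suppose that $\cV(p)$ contains a subspace of their span of dimension $j>m$. Its intersection with $\ker P$ has dimension at least $j-m$, and the trace of $E$ on that intersection is at most $kt_m$. So some unit free direction has curvature at most $kt_m/(j-m)$.

(a) The functions $R$ and $G$ are sums over the blocks. Suppose that exactly $k$ blocks of $p$ lie outside their codebooks. Then $R(p)\le k\varrho^2$, and Lemma~\ref{lem:basic} gives a unit free direction in each of these blocks. With $j=k$ and $m=\lfloor k/2\rfloor$, we may take $\kappa_k=2t_{\lfloor k/2\rfloor}$. These numbers sum to $2\tau$.

(b) Let $p$ have $k$ fractional coordinates, so that $R(p)\le k/4$. The base polytope is defined by nonnegativity and the rank inequalities, with equality for the ground set. The rank constraints that are tight at $p$ are spanned by those of a chain of tight sets \citep[Chapter~5]{lau2011}. On each successive difference of the chain, $p$ has an integer sum. Such a difference therefore contains either no fractional coordinate or at least two. Hence at most $k/2$ independent equations constrain the fractional coordinates, and $\dim\cV(p)\ge k/2$. With $m=\lfloor k/4\rfloor$, we may take $\kappa_k=4t_{\lfloor k/4\rfloor}$. By \eqref{eq:count}, $\Gamma\le\frac32t_0+2\sum_{m\ge1}t_m\le\frac32\tau$.

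(c) For rank $s$, we have $\cK=\{p:0\preceq p\preceq I,\ \tr p=s\}$, the function $G$ is constant on $\cK$, and $R(p)=\tr(p-p^2)$. If $p\notin\cA$ has $k$ eigenvalues in $(0,1)$, then $k\ge2$ and $R(p)\le k/4$. Every traceless symmetric matrix supported on the corresponding eigenspace is a free direction. So $\dim\cV(p)\ge k(k+1)/2-1$. By the Courant--Fischer theorem, \eqref{eq:count} applies with $\kappa_1=h_2$ and $\kappa_k=h_{k(k+1)/2-1}$ for $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Theorem~\ref{thm:main} at a minimizer $w$ of $f_c$ on $\cK$ and let $\epsilon\to0$. This gives $\Lambda\le\Gamma$.

Fix $\beta>0$. By Example~\ref{ex:binary}, the points allowed in the definition of $\omega(\beta)$ form the union of the closed faces of $\cK$ along which $Q\succeq\beta I$. Let $p$ maximize $R$ on this union, and let $F$ be the face containing $p$ in its relative interior. The gradient of $R$ along $F$ vanishes at $p$, so $R(q)=R(p)-\|q-p\|^2$ on $F$. Every vertex $a$ of $F$ has $R(a)=0$, and hence $\|a-p\|^2=\omega(\beta)$.

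Choose $z$ such that $\ip{z}{x-p}\ge0$ on $\cK$, with equality exactly on $F$. For $c=-Qp+Mz$,
\[
f_c(x)-f_c(p)=\tfrac12(x-p)^\top Q(x-p)+M\ip{z}{x-p}.
\]
For large $M$, this is at least $\beta\omega(\beta)/2$ at every point of $\cA$. Thus $\omega(\beta)\le\min\{d/4,\,2\Lambda/\beta\}$.

If $\omega(\beta)>0$, then $F$ has two vertices at distance at least $1$, so $\omega(\beta)\ge1/4$. It follows that $\omega(\beta)=0$ for $\beta>8\Lambda$. If $\Lambda=0$ we are done. Otherwise,
\[
\Gamma\le\frac12\int_0^{8\Lambda/d}\frac d4\,d\beta+\frac12\int_{8\Lambda/d}^{8\Lambda}\frac{2\Lambda}\beta\,d\beta=(1+\ln d)\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:query}]
We may assume $c_0\ge0$. Choose $\theta\in(0,1)$ with $(1-\theta)^2>c_0$. Let $\varphi$ be the $C^2$ function that vanishes for $t\le\theta\sqrt d$ and has $\varphi''(t)=\min\{1,(t-\theta\sqrt d)_+\}$. For a uniformly random $a\in\{-1,1\}^d$, put
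\[
f_a(x)=\tfrac12\|x\|^2-\varphi\big(\ip{a}{x}/\sqrt d\big),\qquad f_0(x)=\tfrac12\|x\|^2 .
\]
Multiply both by one smooth radial cutoff that equals $1$ for $\|x\|\le\sqrt d$ and $0$ for $\|x\|\ge2\sqrt d$. Then $B=\mathrm{poly}(d)$. On $\cK$ we have $0\preceq\nabla^2f_a\preceq I$ and $R\le d$, so $\Gamma\le d/2$.

Run an algorithm with $M$ queries on $f_0$. Its queries and output are independent of $a$. By Hoeffding's inequality, each such point of norm at most $2\sqrt d$ satisfies $\ip{a}{x}<\theta d$, except with probability $e^{-\theta^2d/8}$. So, with probability at least $1-(M+1)e^{-\theta^2d/8}$, the run on $f_a$ is identical and $f_a(\hat y)=d/2$.

On the other hand, $f_a(a)=d/2-\varphi(\sqrt d)$, and $\varphi(\sqrt d)\ge\frac12((1-\theta)\sqrt d-1)^2$ for large $d$. For polynomial $M$, the expected excess over $\min_\cA f_a$ is thus at least $((1-\theta)^2-o(1))\,d/2$. For large $d$ and some fixed $a$, this exceeds $c_0\Gamma+1$.
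\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pgd}]
Part (a) follows from $f(w)=0$, Example~\ref{ex:binary} and Theorem~\ref{thm:main}.

In (b), the gradient step, the exact minimization of the quadratic Lagrangian, the multiplier step and the projection all map multiples of $\one$ to multiples of $\one$. Every projected iterate is therefore $0$ or $\one$. Their losses are $d/18$ and $2d/9$.

For (c), let $H=\one\one^\top/d$ and consider the linear recursion
\[
\bar x^{r+1}=\big(I-\alpha(H+\rho_rI)\big)\bar x^r+\alpha w+\sqrt{2\alpha T}\,\xi^r,\qquad\bar x^0=w .
\]
As long as $\|\bar x^r\|_\infty<1/2$, it coincides with the algorithm and $y^{r+1}=0$. By induction, $\bar x^r$ is Gaussian with mean $c_r\one$, where $0\le c_r\le1/3$, and with covariance at most $(2T/\rho_0)I$. Each coordinate deviates from its mean by $1/6$ or more with probability at most $2e^{-\rho_0/(144T)}$. A union bound over the $d$ coordinates and $N=n^{26}$ iterations finishes the proof.
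\end{proof}

\end{document}
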